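# THE EXACT SAMPLING THRESHOLD FOR DIFFUSION COEFFICIENT ESTIMATION IN STATIONARY SCALAR SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary scalar diffusion is observed at $n+1$ times with step $\Delta=\Delta_n$. Its coefficients are unknown Borel functions subject only to the Engelbert–Schmidt conditions. No smoothness, uniform ellipticity, compactness or mixing rate is assumed. We prove that an estimator of the diffusion coefficient that is consistent along the path for every such diffusion exists if and only if $\Delta_n=o(\log n)$. This rests on a nonasymptotic result about lags shorter than the sampling step. For $0<t\le\Delta$, the minimax risk for the transition law at lag $t$, in mean squared Kolmogorov distance along the path, lies between $c\,n^{-t/\Delta}$ and $C\,n^{-ct/\Delta}$, with universal constants. When the total scale measure is at most a fixed multiple of $\Delta$ and $t\le\Delta/2$, the rate is $n^{-t/\Delta}$ up to logarithms. The main tool is a Hölder stability inequality with universal constants, valid for any two scalar diffusions with the same atomless invariant law.

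*2020 Mathematics Subject Classification.* 60J60; 62G05; 62M05.

*Key words and phrases.* Diffusion processes; universal consistency; low-frequency data; inverse problems; minimax risk.

## 1. Introduction

Let $(X_t)_{t\ge0}$ be a stationary solution of the stochastic differential equation (SDE)

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

on an interval, bounded or not, with $b$ and $\sigma$ unknown. From one record $(X_{k\Delta})_{0\le k\le n}$, we want to recover $\sigma^2$ at the visited states. We determine the steps $\Delta=\Delta_n$ for which this is possible when no regularity of the coefficients is known.

Earlier estimators fall into two groups. The first regresses squared increments on the state and needs $\Delta\to0$. It contains the kernel estimators of Florens-Zmirou [8] and Bandi and Phillips [2], and the adaptive estimators of Hoffmann [14] and Comte et al. [4] on compact sets. Huang [15] treats noncompact domains for smooth, uniformly elliptic, geometrically mixing diffusions, with $n^{-3/5}\ll\Delta\ll n^{-1/2}$. Ella-Mintsa [6] covers polynomial mixing and unbounded coefficients, for twice differentiable $\sigma^2$. The simulations in [15] motivate our question. They include two degenerate models outside the assumptions of that paper, and for large $n$ they show little dependence on $\Delta$.

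The second group keeps $\Delta$ fixed and inverts the map from the generator to the transition operator, following Hansen and Scheinkman [12] and Hansen et al. [13]. Gobet et al. [10] obtain minimax rates for smooth elliptic diffusions reflected on a compact interval. In that model, Chorowski [3] gives an estimator suited to both high and low frequency. Nickl and Söhl [19] and Nickl [18] prove stability estimates for the inversion on bounded domains, with constants that depend on smoothness and ellipticity bounds.

For the transition law at the observed lag, risk bounds without a mixing rate are known in other settings: see Sart [20], and Han et al. [11] for finite chains. The diffusion coefficient, however, describes lags that tend to zero. We therefore estimate transition laws at lags $t$ much shorter than $\Delta$. There are three main results.

- **Stability.** If two diffusions with the same atomless invariant law have transition laws at average distance $d$ at lag $\Delta$, their distance at lag $t\le\Delta$ is at most $Cd^{ct/\Delta}$ (Theorem 3.1).
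- **Resolution limit.** Over all stationary scalar diffusions with atomless invariant law, the minimax risk at lag $t\le\Delta$ lies between $cn^{-t/\Delta}$ and $Cn^{-ct/\Delta}$ (Theorem 3.2). For $t\le\Delta/2$ and total scale measure $O(\Delta)$, the exponent $t/\Delta$ is exact (Theorem 3.3).
- **Sampling threshold.** Under the Engelbert–Schmidt conditions and stationarity, $\sigma^2$ has a universally consistent estimator along the path exactly when $\Delta_n=o(\log n)$ (Theorem 3.4).

Theorem 3.1 resembles the inequality $\|A^\theta-B^\theta\|\le\|A-B\|^\theta$ for positive operators and $0<\theta\le1$ (see Ando [1]). That inequality does not suffice here, because the operator norm gives full weight to regions that the path never visits. Our proof is local. Its starting point is the observation in [12] that the generator commutes with the transition operator. We make this quantitative through the classical duality between reflected and absorbed diffusions (Siegmund [21], Cox and Rösler [5]).

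**Organization of the paper.** Section 2 describes the model. Section 3 defines the estimator and states the results. Section 4 gives examples and limitations. The proofs are in Section 5.

**Notations.** The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$. We write $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of the invariant law. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The Lebesgue measure of $A$ is $|A|$.

## 2. Framework and assumptions

### 2.1. Model assumptions

**Assumption 1.** *$X$ is a regular diffusion without killing on an interval $\mathcal X\subset\mathbb R$. It has an invariant probability $\mu$ without atoms, and $X_0\sim\mu$.*

Let $\mathcal D$ be the class of these processes. Accessible endpoints are instantaneously reflecting. Each $X\in\mathcal D$ has an atomless scale measure $s$ of full support. We normalize it so that the generator $-L$ and the Dirichlet form are

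$$-L=\frac{d}{d\mu}\frac{d}{ds},\qquad \mathcal E(f)=\int\Big(\frac{df}{ds}\Big)^2ds .$$

Write $P_t=e^{-tL}$ and $F^t_x(y)=\mathbb P_x(X_t\le y)$. We use three classical facts.

First, $P_t$ has a positive, continuous, symmetric density $p_t$ with respect to $\mu$ (Itô and McKean [16], §4.11). Second, this density is totally positive (Karlin and McGregor [17]):

$$p_t(x,y')\,p_t(x',y)\le p_t(x,y)\,p_t(x',y')\qquad(x\le x',\ y\le y'). \tag{2}$$

In particular, $F_x^t(y)$ is nonincreasing in $x$. Third, the Lyons–Zheng decomposition ([9], Theorem 5.7.1) and Doob's inequality give, for $f$ in the domain of $\mathcal E$,

$$\mathbb E\sup_{r\le R}|f(X_r)-f(X_0)|^2\lesssim R\,\mathcal E(f). \tag{3}$$

The next assumption is needed only for statements about $\sigma^2$ itself.

**Assumption 2** (Engelbert–Schmidt). *In the interior of $\mathcal X$, the process solves (1), where $b,\sigma$ are Borel, $\sigma\ne0$, and $(1+|b|)/\sigma^2$ is locally integrable.*

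Then $\mu$ has a density $\mu'$, and $s(dx)=2\,dx/(\sigma^2\mu')$.

### 2.2. Approximation of the coefficient and model space

For $t>0$, define the *diffusion coefficient at resolution $t$*, denoted $\sigma_t^2$, by

$$\big(1+\sigma_t^2(x)\big)^{-1/2}=\int e^{-(y-x)^2/(2t)}\,dF_x^t(y). \tag{4}$$

This definition requires no moments. If $F_x^t$ is the law $\mathcal N(x,at)$, it gives $\sigma_t^2(x)=a$. Under Assumption 2, $\sigma_t^2\to\sigma^2$ almost everywhere as $t\to0$ (Section 5.7). We compare coefficients in the bounded metric

$$\varrho(a,a')=\big|(1+a)^{-1/2}-(1+a')^{-1/2}\big| ,$$

which induces the usual topology on $[0,\infty)$.

For $X,\bar X\in\mathcal D$ with the same invariant law $\mu$, put

$$d_t(X,\bar X)=\int\|F_x^t-\bar F_x^t\|_\infty\,\mu(dx).$$

Our model space $\mathcal U$ consists of the diffusions in $\mathcal D$ on $[0,1]$ with uniform invariant law and finite scale measure. We identify such a diffusion with its scale measure $s$, and write $F^t_{s,v}$ for its transition distribution function from $v$. The space $(\mathcal U,d_\Delta)$ is separable, since it embeds in $L^1([0,1];C[0,1])$.

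### 2.3. Observation setup

We observe $X_0,X_\Delta,\dots,X_{n\Delta}$, where $n\ge2$ and $\Delta>0$ are arbitrary. Almost surely there are no ties. For estimates $\widehat a=(\widehat a_k)_{0\le k<n}$ of a function $a$ at the observed states, the empirical loss is

$$\varrho_n^2(\widehat a,a)=\frac1n\sum_{k=0}^{n-1}\varrho^2\big(\widehat a_k,a(X_{k\Delta})\big).$$

For $\mathcal C\subset\mathcal D$, the minimax risk at resolution $t$ is

$$R_n(t,\mathcal C)=\inf_{\widehat a}\sup_{X\in\mathcal C}\mathbb E\,\varrho_n^2(\widehat a,\sigma_t^2).$$

## 3. Estimation of the diffusion coefficient

### 3.1. Estimator at a fixed resolution

Let $\widehat T$ be the empirical distribution function of $X_0,\dots,X_{(n-1)\Delta}$. The intervals

$$B_k=\big(\widehat T(X_{k\Delta})-1/n,\ \widehat T(X_{k\Delta})\big],\qquad 0\le k<n,$$

partition $(0,1]$.

**Pilot estimator.** Let $\mathcal N_k$ be the set of indices $l<n$ such that

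$$|\widehat T(X_{l\Delta})-\widehat T(X_{k\Delta})|\le n^{-1/20}\,|\widehat T(X_{(k+1)\Delta})-\widehat T(X_{k\Delta})| .$$

Let $\widetilde F_k$ be the empirical distribution function of $(X_{(l+1)\Delta})_{l\in\mathcal N_k}$.

**Fitting a diffusion to the ranks.** Define the contrast

$$\gamma_n(s)=\sum_{k<n}\int_{B_k}\|F^\Delta_{s,v}\circ\widehat T-\widetilde F_k\|_\infty\,dv,\qquad s\in\mathcal U .$$

It is 1-Lipschitz for $d_\Delta$. Let $\widehat s$ be the first element of a fixed dense sequence in $\mathcal U$ with $\gamma_n(\widehat s)\le\inf_{\mathcal U}\gamma_n+1/n$.

**Evaluation at lag $t$.** Set

$$\widehat F_k^t=n\int_{B_k}F^t_{\widehat s,v}\circ\widehat T\;dv . \tag{5}$$

Define $\widehat\sigma_t^2=(\widehat\sigma^2_{t,k})_{k<n}$ by (4), with $x=X_{k\Delta}$ and $\widehat F^t_k$ in place of $F_x^t$. The integrand in (4) has total variation 2, so

$$\varrho\big(\widehat\sigma^2_{t,k},\sigma_t^2(X_{k\Delta})\big)\le2\,\|\widehat F^t_k-F^t_{X_{k\Delta}}\|_\infty . \tag{6}$$

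### 3.2. Risk bounds

The first theorem justifies the passage from lag $\Delta$ to lag $t$.

**Theorem 3.1.** *Let $X,\bar X$ satisfy Assumption 1 with the same invariant law. For all $0<t\le\Delta$,*

$$d_t(X,\bar X)\le C\,d_\Delta(X,\bar X)^{\,ct/\Delta}.$$

#### 3.2.1. Rates in the general case

**Theorem 3.2.** *Under Assumption 1, for all $n\ge2$ and $0<t\le\Delta$,*

$$\mathbb E\Big[\frac1n\sum_{k<n}\|\widehat F_k^t-F^t_{X_{k\Delta}}\|_\infty^2\Big]\le C\,n^{-ct/\Delta}. \tag{7}$$

*Moreover,*

$$c\,n^{-t/\Delta}\le R_n(t,\mathcal D)\le C\,n^{-ct/\Delta}. \tag{8}$$

By (6), the lower bound also holds for the loss in (7). Thus, for $t_n\le\Delta_n$, uniformly consistent estimation at resolution $t_n$ is possible exactly when $t_n\log n/\Delta_n\to\infty$.

#### 3.2.2. Rates in the compact case

For $M\ge1$, let $\mathcal D_M=\{X\in\mathcal D:\ s(\mathcal X)\le M\Delta\}$. For fixed $\Delta$ and large enough $M$, this class contains all reflected diffusions on $[0,1]$ with measurable coefficients and given bounds on $|b|$, $\sigma^2$ and $\sigma^{-2}$.

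**Theorem 3.3.** *For $n\ge2$ and $0<t\le\Delta/2$,*

$$c\,n^{-t/\Delta}\le R_n(t,\mathcal D_M)\le C_M(\log n)^3\,n^{-t/\Delta},$$

*where $C_M$ depends only on $M$. The same bounds hold for the minimax risk with the loss in (7).*

The estimator for this theorem uses $M$ and fits only the frequencies of level crossings. Crossings were used at high frequency by Florens [7].

### 3.3. Choice of the resolution

Under Assumptions 1 and 2, inequalities (6) and (7) give a decomposition into bias and estimation error:

$$\mathbb E\,\varrho_n^2(\widehat\sigma_t^2,\sigma^2)\le2\int\varrho^2(\sigma_t^2,\sigma^2)\,d\mu+C\,n^{-ct/\Delta}. \tag{9}$$

Take $t_n=\min\{\Delta_n,\sqrt{\Delta_n/\log n}\}$.

**Theorem 3.4.** *Let $(\Delta_n)$ be any positive sequence.*

*(i) If $\Delta_n=o(\log n)$, then $\mathbb E\,\varrho_n^2(\widehat\sigma^2_{t_n},\sigma^2)\to0$ for every diffusion satisfying Assumptions 1 and 2.*

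*(ii) Otherwise, there are two stationary Ornstein–Uhlenbeck processes such that no sequence of estimators satisfies $\mathbb E\,\varrho_n^2(\widehat a,\sigma^2)\to0$ for both.*

Part (i) places no condition on the horizon $n\Delta_n$. Since the loss is bounded, it extends to every initial law that is absolutely continuous with respect to $\mu$.

## 4. Examples and limitations

**Examples.** Assumptions 1 and 2 cover the four models simulated in [15]: the Ornstein–Uhlenbeck process, its image under $\tanh$, the mean-reverting diffusion with $\sigma(x)\propto\sqrt{1+x^2}$, and the CIR process. The estimator (5) commutes with increasing changes of the state variable, so its loss in (7) is the same in the first two models.

The assumptions also cover $b=0$ with $\sigma^{-2}$ any positive integrable function on $\mathbb R$. Such a coefficient may be unbounded on every interval, and $X_0$ may have no moments.

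**Limitations.** The exponent $c$ given by our proof is very small, and we do not determine the exact exponent over $\mathcal D$. We do not claim that $\widehat s$ can be computed efficiently. On the smooth classes studied in [4, 10, 14], the rates proved there are faster than those implied by (9).

## 5. Proofs

Replacing $X_r$ by $\Delta^{-1/2}X_{\Delta r}$, we assume $\Delta=1$ and $t\in(0,1]$ in Sections 5.1–5.6.

### 5.1. Proof of Theorem 3.1

Applying the distribution function of $\mu$, we may assume that $\mu$ is uniform on $[0,1]$. If a scale measure is infinite near an endpoint, that endpoint is inaccessible. Replacing the measure by Lebesgue measure within distance $\varepsilon$ of it then changes $d_1$ and $d_t$ by $o(1)$ as $\varepsilon\to0$. So we may assume $s,\bar s\in\mathcal U$. Bars mark the objects attached to $\bar s$.

Let $e_u=\mathbf 1_{[0,u]}$, so that $P_re_u(x)=F_x^r(u)$. Define

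$$\Gamma_r(z,u)=\langle e_z,e_u-P_re_u\rangle,\qquad \Phi_r(u)=\Gamma_r(u,u),\qquad q_r(z,u)=\langle e_z,LP_re_u\rangle .$$

Then

$$\Gamma_r(z,u)=\mathbb P(X_0\le z\wedge u,\ X_r>z\vee u)=\int_0^rq_{r'}(z,u)\,dr' .$$

The functions $\Phi_r$ and $\Gamma_r(\cdot,u)$ are 1-Lipschitz. The latter increases up to $u$ and then decreases.

Let $L_0^2$ be the space of centered functions, and put $Vf(z)=\int_0^zf$. If $Lg=f$, then $dg/ds=-Vf$. Hence the inverse $G$ of $L$ on $L^2_0$ satisfies

$$\langle f,Gf\rangle=\int(Vf)^2\,ds,\qquad \operatorname{Tr}G=\int z(1-z)\,s(dz). \tag{10}$$

We also use an elementary inequality. If $f,g$ are nonincreasing, take values in $[0,1]$ and have equal integrals, integration by parts gives

$$\|f-g\|^2\le2\,\|V(f-g)\|_\infty. \tag{11}$$

For an interval $J\ni u$, a superscript $J$ refers to the diffusion reflected at the ends of $J$, with Lebesgue measure and $s$ restricted to $J$. We extend $P_r^Je_u$ by $e_u$ outside $J$.

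**Lemma 5.1.** *Let $s\in\mathcal U$ and $u\in(0,1)$.*

*(i) The operator $Q_r\alpha(z)=\int q_r(z,y)\alpha(y)\,s(dy)$ is sub-Markovian. For Lipschitz $\alpha$ vanishing at $0$ and $1$, $Q_r\alpha(z)=\langle\alpha',P_re_z\rangle$.*

*(ii) For all $y,z,z'$,*

$$q_2(z,y)\ge q_2(u,u)\,\frac{\Gamma_1(z,u)\Gamma_1(y,u)}{\Phi_1(u)^2},\qquad |q_2(z,y)-q_2(z',y)|^2\le\Phi_1(y)\,|z-z'| .$$

*(iii) If $u$ is interior to $J$ and $\Gamma_1(\cdot,u)\le\varepsilon$ on $\partial J$, then for $r\le1$,*

$$0\le\Phi_r(u)-\Phi_r^J(u)\le\varepsilon,\qquad\|P_re_u-P_r^Je_u\|^2\le2\varepsilon .$$

*(iv) We have $\Phi_r(u)\,p_{2r}(u,u)\le1/4$. For $z<u<z'$,*

$$\frac{\Gamma_1(z,u)}{\Phi_1(u)}\le\frac{F^1_u(z)}{F^1_u(u)},\qquad\frac{\Gamma_1(z',u)}{\Phi_1(u)}\le\frac{1-F^1_u(z')}{1-F^1_u(u)} .$$

The second lemma replaces a mixing assumption. For an interval $I$, let $v_I$ be the distribution function of $\mu(\cdot\mid I)$. Let $X^I$ be the image under $v_I$ of $X$ reflected at the ends of $I$. Its scale measure $s_I$ is the image of $\mu(I)\,s|_I$.

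**Lemma 5.2.** *Let $X\in\mathcal D$ and $\tau\ge1$. There is a countable partition of $\mathcal X$ into intervals, called windows, with the following properties.*

*(i) For each window $I$, $s_I\in\mathcal U$ and $\int v(1-v)\,s_I(dv)\le2\tau$.*

*(ii) Let $\beta(x)$ be the probability, starting from $x$, of reaching a point that separates two windows by time $1$. Then $\int\beta\,d\mu\lesssim\tau^{-1/2}$.*

*(iii) The expected number of windows visited during $[0,n]$ is at most $C\sqrt n$.*

The third lemma is the local form of the theorem. Put

$$\delta(x)=\|F^1_x-\bar F^1_x\|_\infty+\|F_x^2-\bar F_x^2\|_\infty .$$

**Lemma 5.3.** *Let $\kappa>0$ be below a universal constant, and let $t\log(1/\kappa)\ge4$. Let $u$ be interior to an interval $I$, and put $\varphi=\Phi_1(u)$. Suppose that*

$$|I|\le\kappa^{-10}\varphi,\quad\int_I\delta\le\kappa^{400}\varphi,\quad\max_{\partial I}\Gamma_1(\cdot,u)\le\kappa\varphi,\quad\|\Gamma_1(\cdot,u)-\bar\Gamma_1(\cdot,u)\|_\infty\le\kappa\varphi. \tag{12}$$

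*Then $\|P_te_u-\bar P_te_u\|^2\lesssim\kappa^{t/4}\,\Phi_t(u)$.*

Let $\kappa\in(0,1]$ satisfy $d_1\le\kappa^{411}$. We show that $d_t^2\lesssim\kappa^{t/8}$, which proves the theorem. We may assume that $\kappa$ is small and that $t\log(1/\kappa)\ge4$, since otherwise the bound is trivial.

**Step 1. Most levels are good.** Write $P_2-\bar P_2=P_1(P_1-\bar P_1)+(P_1-\bar P_1)\bar P_1$. The monotone function $\bar P_1e_u$ is a mixture of the functions $e_z$. Hence $d_2\le2d_1$ and $\int\delta\le3\kappa^{411}$.

Take the windows of $X$ with $\tau=\kappa^{-8}$. Call $u$, lying in a window $I$, *good* if

$$F_u^1(u)\in[\kappa,1-\kappa],\quad v_I(u)\in[\kappa,1-\kappa],\quad\beta(u)\vee\delta(u)\le\kappa^3,\quad\int_I\delta\le\kappa^{410}|I| .$$

Each condition fails on a set of measure $\lesssim\kappa$. This is clear for the second, and follows from Markov's inequality for the last two. For the first, let $A=\{u:F_u^1(u)<\kappa\}$. Reversibility gives

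$$|A|^2\le\|P_{1/2}\mathbf 1_A\|^2=2\,\mathbb P(X_0\in A,\ X_1\in A,\ X_1<X_0)\le2\kappa|A| .$$

The set $\{u:F_u^1(u)>1-\kappa\}$ is treated in the same way.

**Step 2. Good levels satisfy (12).** By (10) and Lemma 5.2(i), the diffusion reflected in $I$ has spectral gap at least $1/(2\tau)$. So Lemma 5.1(iii) gives

$$\varphi\ge\Phi_1^I(u)\ge(1-e^{-1/(2\tau)})\,\kappa(1-\kappa)\,|I|\ge\kappa^{10}|I| .$$

The first two conditions of (12) follow.

By Lemma 5.1(iv) and $\beta(u)\vee\delta(u)\le\kappa^3$, on $\partial I$ we have

$$\Gamma_1(\cdot,u)\le\kappa^2\varphi,\qquad\bar\Gamma_1(\cdot,u)\le3\kappa^2\,\bar\Phi_1(u).$$

These bounds also hold outside $I$, by monotonicity. Inside $I$, the derivative of $\Gamma_1(\cdot,u)-\bar\Gamma_1(\cdot,u)$ is at most $\delta$ in absolute value. Therefore

$$\|\Gamma_1(\cdot,u)-\bar\Gamma_1(\cdot,u)\|_\infty\le2\kappa^2\varphi+3\kappa^2\,\bar\Phi_1(u).$$

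Evaluating at $u$ gives $\bar\Phi_1(u)\le2\varphi$, and the rest of (12) follows.

**Step 3. Integration over the level.** If $F,\bar F$ are distribution functions and $F$ is continuous, monotonicity gives $\|F-\bar F\|_\infty^2\le2\int|F-\bar F|\,dF$. Hence

$$d_t^2\le2\int_0^1\!\!\int_0^1p_t(x,u)\,|P_te_u-\bar P_te_u|(x)\,dx\,du .$$

The inner integral is at most $1$. For good $u$, Cauchy–Schwarz, Lemma 5.3 and Lemma 5.1(iv) bound it by

$$C\big(p_{2t}(u,u)\,\kappa^{t/4}\,\Phi_t(u)\big)^{1/2}\lesssim\kappa^{t/8}.$$

The other levels contribute at most $C\kappa$. ∎

### 5.2. Proof of Lemma 5.1

(i) View $V$ as an operator from $L_0^2$ to $L^2(s)$. By (10), $G=V^*V$. The operator $VV^*$ has kernel $z\wedge y-zy$. This is the Green function of the diffusion $Z$ with generator $\frac d{ds}\frac d{dz}$, killed at $0$ and $1$.

Let $(\lambda_j,\phi_j)$ be the orthonormal eigenpairs of $L$ on $L^2_0$. Then the functions $\sqrt{\lambda_j}\,V\phi_j$ form an orthonormal eigenbasis for $Z$. So the transition density of $Z$ with respect to $s$ is

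$$\sum_j\lambda_je^{-\lambda_jr}\,V\phi_j(z)\,V\phi_j(y)=q_r(z,y),$$

and $Q_rV=VP_r$. This proves (i).

(ii) Let $H$ be the time at which $Z$ hits $u$. The strong Markov property gives

$$q_r(z,y)\ge\mathbb E_z[q_{r-H}(u,y);\,H<r],$$

with equality for $y=u$. Integrating this equality over $r\le1$ yields $\Gamma_1(z,u)\le\mathbb P_z(H<1)\,\Phi_1(u)$.

Since $q_r(u,u)$ decreases in $r$, we have $q_r(u,y)=q_r(y,u)\ge\mathbb P_y(H<1)\,q_2(u,u)$ for $1\le r\le2$. Thus

$$q_2(z,y)\ge\mathbb P_z(H<1)\,\mathbb P_y(H<1)\,q_2(u,u),$$

which gives the first bound. Next, $\lambda^2e^{-4\lambda}\le1-e^{-\lambda}$ implies $\|LP_2e_y\|^2\le\Phi_1(y)$. Cauchy–Schwarz gives the second bound.

(iii) By the proof of (i), applied on $J$, $q_r^J$ is the density of $Z$ killed at its exit time $H_J$ from the interior of $J$. For $z\in J$,

$$\Gamma_r(z,u)-\Gamma^J_r(z,u)=\mathbb E_z[\Gamma_{r-H_J}(Z_{H_J},u);\,H_J<r]\in[0,\varepsilon].$$

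Outside $J$, put $\Gamma_r^J=0$. The same bounds hold there by monotonicity. The left side equals $V(P_r^Je_u-P_re_u)(z)$, so (11) completes the proof.

(iv) By (2), $p_r(x,y)\,p_r(u,u)\le p_r(x,u)\,p_r(u,y)$ for $x\le u\le y$. Integrating gives

$$\Phi_r(u)\,p_r(u,u)\le F_u^r(u)\big(1-F_u^r(u)\big)\le1/4,$$

and $p_{2r}(u,u)\le p_r(u,u)$.

Next, integrate $p_1(x,y)\,p_1(x',u)\le p_1(x,u)\,p_1(x',y)$ over $x\le z<x'\le u<y$. This gives $\Gamma_1(z,u)F_u^1(u)\le\Phi_1(u)F_u^1(z)$. The last inequality is symmetric. ∎

### 5.3. Proof of Lemma 5.2

Start from an interior point $x_0$. In both directions, and for as long as possible, choose successive interior points $x_j$ with

$$\mu([x_j,x_{j+1}])\;s([x_j,x_{j+1}])=\tau .$$

They do not accumulate in the interior. On any remaining end piece, this product is at most $\tau$.

Let $\chi(x_j)=j$. Extend $\chi$ so that it is affine in the scale between these points and constant on the end pieces. Then

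$$\mathcal E(\chi)=\sum_j\frac1{s([x_j,x_{j+1}])}\le\frac1\tau .$$

By (3), applied to truncations of $\chi$, the expected oscillation of $\chi(X)$ on $[0,R]$ is at most $C\sqrt{R/\tau}$.

For $a\in(0,1)$, cut $\mathcal X$ at the points where $\chi\in a+\mathbb Z$. Property (iii) holds for every $a$. The average over $a$ of $\int\beta\,d\mu$ is at most the expected oscillation on $[0,1]$, so (ii) holds for some $a$.

Each window $I$ contains one point $x_j$ and lies in the two pieces adjacent to it. Use $v(1-v)\le v$ to the left of $x_j$ and $v(1-v)\le1-v$ to the right. Each side then contributes at most $\tau$ to the integral in (i). ∎

### 5.4. Proof of Lemma 5.3

Divide lengths by $\varphi$ and multiply both scale measures by $\varphi$. The dynamics are unchanged, while $\Gamma$, $q$ and all integrals in the state variable are divided by $\varphi$. Statements (10), for the quadratic form, (11) and Lemma 5.1(i)–(iii) are preserved. So we may take $\varphi=1$. We omit the argument $u$ of $\Phi$.

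Put $\Lambda=\frac14\log(1/\kappa)$, so that $t\Lambda\ge1$. By concavity of $r\mapsto\Phi_r$, we have $\Phi_t\ge t\ge e^{-\Lambda}=\kappa^{1/4}$. It therefore suffices to prove

$$\|P_te_u-\bar P_te_u\|^2\lesssim\kappa^{1/2}+\kappa^{t/4}\,\Phi_t. \tag{13}$$

Large eigenvalues will be handled by

$$e^{-\lambda t}\le2\kappa^{t/4}(1-e^{-\lambda t})\qquad(\lambda\ge\Lambda). \tag{14}$$

**Step 1. The case $q_2(u,u)\vee\bar q_2(u,u)\le\kappa$.** For $\lambda\le\Lambda$, we have $e^{-\lambda t}-e^{-\lambda}\le\lambda\le\kappa^{-1/2}\lambda e^{-2\lambda}$. With (14), the spectral theorem gives

$$\|P_te_u-P_1e_u\|^2\le\Phi_1-\Phi_t\le\kappa^{1/2}+2\kappa^{t/4}\,\Phi_t .$$

The same holds with bars. Since $\Phi_1=1$, this bound also forces $\Phi_t\ge1/4$, and hence $\bar\Phi_t\le2\le8\Phi_t$. Finally, $\|P_1e_u-\bar P_1e_u\|^2\le2\kappa$ by (11) and (12). This proves (13).

**Step 2. In the other case, the scale measures are nearly proportional.** Define the intervals

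$$J=\{z:\Gamma_1(z,u)\ge4\kappa\},\qquad J^+=\{z:\Gamma_1(z,u)\ge2\kappa\}\subset I .$$

The interval $J^+$ contains the $2\kappa$-neighborhood of $J$. On $J^+$, both $\Gamma_1(\cdot,u)$ and $\bar\Gamma_1(\cdot,u)$ are at least $\kappa$. Lemma 5.1(i) gives $\int\Gamma_1(z,u)\,s(dz)\le1$, and likewise with bars. Thus

$$s(J^+)\vee\bar s(J^+)\le1/\kappa .$$

Suppose that $q_2(u,u)>\kappa$. If instead $\bar q_2(u,u)>\kappa$, exchange the two diffusions in the derivation of (16) below, whose statement is symmetric. On $I$ we have $\Phi_1(\cdot)\vee\bar\Phi_1(\cdot)\le2+\kappa^{-10}$. So Lemma 5.1(ii) gives, for arguments in $J^+$,

$$q_2(z,y)\ge\kappa^3/4,\qquad|q_2(z,y)-q_2(z',y)|\lesssim\kappa^{-5}|z-z'|^{1/2}. \tag{15}$$

Let $h=\kappa^{108}$. For the points $z_i\in h\mathbb Z$ at distance less than $h$ from $J$, define the hat functions $\alpha_i(z)=(1-|z-z_i|/h)_+$. There are at most $C\kappa^{-10}/h$ of them. They are supported in $J^+$ and sum to $1$ on $J$. Put

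$$s_i=\int\alpha_i\,ds,\qquad\bar s_i=\int\alpha_i\,d\bar s .$$

By Lemma 5.1(i) and (12), $\|Q_2\alpha_i-\bar Q_2\alpha_i\|_\infty\le\kappa^{400}/h$. Since $\bar Q_2$ is symmetric in $L^2(\bar s)$, it follows that

$$\Big|\int\alpha_i\,Q_2\alpha_j\,d\bar s-\int\alpha_j\,Q_2\alpha_i\,d\bar s\Big|\le2\kappa^{399}/h .$$

By (15), the first integral equals $\bar s_is_j\big(q_2(z_i,z_j)+O(\kappa^{-5}\sqrt h)\big)$. The second has the same form, with $i$ and $j$ exchanged. Divide by the symmetric quantity $q_2(z_i,z_j)\ge\kappa^3/4$ and sum:

$$\sum_{i,j}|\bar s_is_j-\bar s_js_i|\lesssim\kappa^{-10}\sqrt h+\kappa^{376}h^{-3}\lesssim\kappa^{44}. \tag{16}$$

Let $S=\sum s_i$ and $\bar S=\sum\bar s_i$. We shall prove (13) with $\Phi_t\wedge\bar\Phi_t$ in place of $\Phi_t$, so we may assume $\theta:=\bar S/S\le1$. Then (16) gives

$$\sum_i|\bar s_i-\theta s_i|\le\min\{2S,\ C\kappa^{44}/S\}\lesssim\kappa^{22}. \tag{17}$$

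**Step 3. The reflected diffusions differ nearly by a time change.** Let $f\in L_0^2(J)$ have norm $1$, and extend $g=(Vf)^2$ by zero outside $J$. Then

$$0\le g\le\kappa^{-10},\qquad|g(z)-g(z')|\le2\kappa^{-5}|z-z'|^{1/2}.$$

Hence $\int g\,ds=\sum_ig(z_i)s_i+O(\kappa^{-6}\sqrt h)$, and likewise for $\bar s$. By (10) and (17),

$$\|\bar G^J-\theta G^J\|_{\rm op}\lesssim\kappa^{12}.$$

The function $x\mapsto e^{-1/x}$ is Lipschitz in operator norm on nonnegative operators. Indeed, it equals $\psi(1/(1+x))$ for some $\psi\in C_c^\infty(\mathbb R)$. The map $A\mapsto(1+A)^{-1}$ is 1-Lipschitz, and $\psi$ is operator Lipschitz by Fourier inversion.

On $L_0^2(J)$ we have $P_r^J=\exp(-r(G^J)^{-1})$. So, for $r\in\{t,1\}$,

$$\|\bar P_r^J-P^J_{r/\theta}\|_{\rm op}\lesssim\kappa^{12}/r\le\kappa^{11}.$$

Since $|J|\le\kappa^{-10}$, this gives

$$\|\bar P_r^Je_u-P^J_{r/\theta}e_u\|^2+|\bar\Phi^J_r-\Phi^J_{r/\theta}|\lesssim\kappa,\qquad r\in\{t,1\}. \tag{18}$$

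**Step 4. The time change has little effect.** Lemma 5.1(iii) applies to both diffusions with $\varepsilon=5\kappa$. Together with $|\Phi_1-\bar\Phi_1|\le\kappa$ and (18), it gives

$$0\le\Phi^J_{1/\theta}-\Phi^J_1\lesssim\kappa .$$

For $\lambda\le\Lambda$, we have $e^{-\lambda t}-e^{-\lambda t/\theta}\le\kappa^{-1/4}(e^{-\lambda}-e^{-\lambda/\theta})$. With (14), the spectral theorem on $J$ yields

$$\|P^J_te_u-P^J_{t/\theta}e_u\|^2\le\Phi^J_{t/\theta}-\Phi^J_t\lesssim\kappa^{3/4}+\kappa^{t/4}\,\Phi_t^J .$$

Here $\Phi_t^J\le\Phi_t$, and also $\Phi_t^J\le\Phi^J_{t/\theta}\le\bar\Phi_t+C\kappa$. Combining this with (18) and Lemma 5.1(iii) proves (13), with $\Phi_t\wedge\bar\Phi_t$ as announced. ∎

### 5.5. Proof of Theorem 3.2

We need a modulus of continuity. For $s\in\mathcal U$ and $0<h\le1$, put

$$\omega_t(h)^2=\int_0^1\sup|F^t_{s,v}(u)-F^t_{s,v'}(u')|^2\,dv,$$

where the supremum is over $u,u',v'$ with $|u-u'|\vee|v-v'|\le h$.

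**Lemma 5.4.** *We have*

$$\omega_t(h)^2\lesssim t^{-1}\min\big\{(1+\operatorname{Tr}G)\sqrt h,\ \ (1+s([0,1]))\,h\big\}.$$

*Proof.* Cauchy–Schwarz gives $|F^t_{s,v}(u)-F^t_{s,v}(u')|^2\le h\,p_{2t}(v,v)$, and $\int p_{2t}(v,v)\,dv\le1+\operatorname{Tr}G/t$. It also gives

$$|F^t_{s,v}(u')-F^t_{s,v'}(u')|^2\le s([v-h,v+h])\,\mathcal E(P_te_{u'})\le s([v-h,v+h])/t .$$

Integrating over $v$ proves the second bound. For the first, integrate only over $[2\sqrt h,1-2\sqrt h]$ and use $s([\sqrt h,1-\sqrt h])\le2\operatorname{Tr}G/\sqrt h$. The remaining values of $v$ contribute at most $4\sqrt h$. ∎

For the upper bound, we may assume that $n$ is large and $t\ge1/\log n$. Take the windows of Lemma 5.2 with $\tau=n^{1/80}$, and put $h=\tau^{-4}=n^{-1/20}$. For every window, the modulus of $s_I$ satisfies

$$\omega_t(3h)\lesssim(\tau t)^{-1/2}. \tag{19}$$

**Step 1. Averages within windows.** Put $w_I=n^{-1}\#\{k<n:X_k\in I\}$ and

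$$\eta_I=\sup_{x,y}\Big|\frac1n\sum_{k<n}\mathbf 1_I(X_k)\Big(\mathbf 1\{X_k\le x,X_{k+1}\le y\}-\mathbb P(X_0\le x,X_1\le y\mid X_0\in I)\Big)\Big| .$$

For fixed $x,y$, each summand is a martingale difference of variance at most $\mu(I)$, plus a term $f(X_k)$. Here $f$ is centered, supported in $I$, and bounded by $1$.

The spectral theorem and the inequality $\coth(\lambda/2)\le1+2/\lambda$ give

$$\mathbb E\Big(\sum_{k<n}f(X_k)\Big)^2\le n\big(\|f\|^2+2\langle f,L^{-1}f\rangle\big). \tag{20}$$

Integration by parts and Lemma 5.2(i) give

$$\langle f,L^{-1}f\rangle=\sup_g\frac{\langle f,g\rangle^2}{\mathcal E(g)}\le\int\Big(\int_{-\infty}^zf\,d\mu\Big)^2s(dz)\lesssim\tau\,\mu(I).$$

So each average in the definition of $\eta_I$ has second moment at most $C\tau\mu(I)/n$. It vanishes if $w_I=0$.

Restrict $x$ and $y$ to the quantiles of order $j/K$ of the two conditional marginals. By monotonicity, this changes $\eta_I$ by at most $2w_I/K$. Take $K=\lceil\tau^9\rceil$. Cauchy–Schwarz and Lemma 5.2(iii) give

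$$\mathbb E\sum_I\eta_I\lesssim\frac1K+K\sum_I\sqrt{\mathbb P(w_I>0)\,\tau\mu(I)/n}\lesssim\frac1K+K\tau^{1/2}n^{-1/4}\lesssim\tau^{-9}.$$

Call $I$ *regular* if $\eta_I\le\tau^{-8}w_I$. The expected total weight of the other windows is at most $C/\tau$.

**Step 2. A comparison diffusion.** Divide $[0,1]$ into consecutive intervals $I^*$ of lengths $w_I$, one for each window with $w_I>0$, in the order of the windows. On $I$, let $T$ be $v_I$ followed by the increasing affine map onto $I^*$. Then

$$|\widehat T-T|\le\eta_I\ \text{ on }I,\qquad|v-T(X_k)|\le\eta_I\ \text{ if }X_k\in I,\ v\in B_k. \tag{21}$$

Equip $I^*$ with the affine image of $s_I/w_I$. This defines a random $s^*\in\mathcal U$. Until it reaches a junction between two of the intervals, this diffusion moves as the affine image of $X^I$. Put

$$E_t=\sum_{k<n}\int_{B_k}\|F^t_{s^*,v}\circ\widehat T-F^t_{X_k}\|_\infty\,dv .$$

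In a term with $X_k\in I$, replace both transition laws by those of the corresponding reflected diffusion. This costs at most $\beta(T^{-1}(v))+\beta(X_k)$. Since $\mathbb Ew_I=\mu(I)$, the total expected cost is $2\int\beta\,d\mu$.

After the replacement, (21) and (19) bound the contribution of a regular window by $Cw_I(\tau t)^{-1/2}$. Any other window contributes at most $w_I$. Hence

$$\mathbb EE_t\lesssim(\tau t)^{-1/2}. \tag{22}$$

**Step 3. The pilot estimator.** We show that $\widetilde E=n^{-1}\sum_k\|\widetilde F_k-F^1_{X_k}\|_\infty$ satisfies

$$\mathbb E\widetilde E\lesssim\tau^{-1/2}. \tag{23}$$

Call an index $k$ *good* if $X_k$ and $X_{k+1}$ lie in the same regular window $I$, with

$$v_I(X_k)\in[4h,1-4h],\qquad|v_I(X_{k+1})-v_I(X_k)|\ge\tau^{-2}.$$

For the stationary process $X^I$, Cauchy–Schwarz bounds the probability of an increment smaller than $\tau^{-2}$ by $(2\tau^{-2}\operatorname{Tr}P_2^I)^{1/2}\lesssim\tau^{-1/2}$. With Step 1 and Lemma 5.2(ii), the expected proportion of indices that are not good is therefore at most $C\tau^{-1/2}$.

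Let $k$ be good, and define $x^\pm\in I$ by $v_I(x^\pm)=v_I(X_k)\pm3h$. By (21), the radius defining $\mathcal N_k$ lies in $[\tau^{-6}w_I/2,\ hw_I]$. Thus $\mathcal N_k$ indexes the sample points of an interval $A\subset[x^-,x^+]$, and $\#\mathcal N_k\ge n\tau^{-6}w_I/2$. It follows that

$$\|\widetilde F_k-\mathbb P(X_1\le\cdot\mid X_0\in A)\|_\infty\le\frac{4n\eta_I}{\#\mathcal N_k}\le8\tau^{-2},$$

where $A$ is held fixed in the conditional probability.

This conditional distribution function and $F^1_{X_k}$ both lie between $F^1_{x^+}$ and $F^1_{x^-}$. Replacing these two laws by reflected ones costs $\beta(x^+)+\beta(x^-)$. This cost has expectation at most $2\int\beta\,d\mu$, because the shifts preserve the uniform measure in $v_I$. The remaining difference is controlled by (19). This proves (23).

**Step 4. Upper bound.** We have $\gamma_n(s^*)\le E_1+\widetilde E$ and $\gamma_n(\widehat s)\le\gamma_n(s^*)+1/n$. Therefore

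$$\int_0^1\max_{0\le i\le n}|F^1_{\widehat s,v}(i/n)-F^1_{s^*,v}(i/n)|\,dv\le2E_1+2\widetilde E+1/n .$$

For $v\in B_k$, the jumps of $F^1_{s^*,v}\circ\widehat T$ are at most twice its distance to the continuous function $F^1_{X_k}$. Monotonicity between the points $i/n$ then gives

$$d_1(\widehat s,s^*)\le4E_1+2\widetilde E+1/n .$$

Apply Theorem 3.1, where we may take $c\le1$, and Jensen's inequality. With (5), (22) and (23), we obtain

$$\mathbb E\,\frac1n\sum_k\|\widehat F^t_k-F^t_{X_k}\|_\infty\le\mathbb E\,d_t(\widehat s,s^*)+\mathbb EE_t\lesssim\tau^{-ct/2}+\sqrt{\frac{\log n}\tau}.$$

Kolmogorov distances are at most $1$, so this proves (7) with a smaller $c$. The upper bound in (8) follows from (6).

**Step 5. Lower bound.** Let $X=\sqrt t\,Y$, where $Y$ is a stationary reflected Brownian motion on $[0,1]$ with spectral gap $\lambda$. Its eigenvalues are $j^2\lambda$, with eigenfunctions $\phi_0=1$ and $\phi_j=\sqrt2\cos(j\pi\,\cdot)$. At $x=\sqrt t\,v$, the right side of (4) equals

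$$\sum_{j\ge0}e^{-j^2\lambda t}\phi_j(v)\,a_j(v),\qquad a_j(v)=\int_0^1e^{-(y-v)^2/2}\phi_j(y)\,dy .$$

Two integrations by parts give $\|a_j\|_\infty\lesssim j^{-2}$ for $j\ge1$. Also $\int\phi_ja_j>0$, because the Gaussian kernel is strictly positive definite.

Let $\mathbb P$ and $\bar{\mathbb P}$ be the laws of the sample for the gaps $\lambda=\frac12\log(K_0n)$ and $\lambda+1/t$, where $K_0$ is a large constant. Let $g$ be the difference of the two series above. Then

$$\|g\|_\infty\lesssim e^{-\lambda t}\lesssim\int_0^1g .$$

The Kullback–Leibler divergence of either sample from an independent uniform sample is at most $n\sum_{j\ge1}e^{-2j^2\lambda}\le2/K_0$. So $\|\mathbb P-\bar{\mathbb P}\|_{\rm TV}\lesssim K_0^{-1/2}$.

For any estimator, the sum of the two risks is at least

$$\frac12\int\frac1n\sum_kg(Y_k)^2\,d(\mathbb P\wedge\bar{\mathbb P})\ge\frac12\Big(\int_0^1g^2-\|g\|_\infty^2\,\|\mathbb P-\bar{\mathbb P}\|_{\rm TV}\Big).$$

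For a sufficiently large universal $K_0$, this is at least $c\,n^{-t}$. The total scale measures are at most $\pi^2/\lambda\le1$, so both diffusions belong to $\mathcal D_1$. ∎

### 5.6. Proof of Theorem 3.3

The lower bound was just proved. For the upper bound, we may assume $1/\log n\le t\le1/2$. Implied constants in this section depend on $M$.

**Step 1. Stability from crossing probabilities.** Let $s,\bar s\in\mathcal U$ have mass at most $M$. Let $(\lambda_i,\phi_i)$ and $(\bar\lambda_j,\bar\phi_j)$ be their eigenpairs on $L^2_0$, and put $m_{ij}=\langle\phi_i,\bar\phi_j\rangle^2$.

We compute $\operatorname{Tr}[(P_1-\bar P_1)(G-\bar G)]$ in two ways: in the eigenbases, as in the usual proof of Klein's trace inequality, and by (10). This gives

$$\sum_{i,j}m_{ij}\,(e^{-\lambda_i}-e^{-\bar\lambda_j})\Big(\frac1{\lambda_i}-\frac1{\bar\lambda_j}\Big)=\int(\bar\Phi_1-\Phi_1)\,d(s-\bar s)\le2M\|\Phi_1-\bar\Phi_1\|_\infty. \tag{24}$$

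Every term on the left is nonnegative.

For $0<a\le b$, we have $\min(1,b-a)\le(1+a)(b-a)/b$. Consequently,

$$(e^{-ta}-e^{-tb})^2\le a(1+a)\,e^{(1-2t)a}\,(e^{-a}-e^{-b})\Big(\frac1a-\frac1b\Big).$$

Use this bound when $a=\lambda_i\wedge\bar\lambda_j$ is at most $\Lambda:=\frac12\log n$. When $a>\Lambda$, use instead $e^{-2ta}\le\Lambda e^{-2t\Lambda}/a$, which holds because $2t\Lambda\ge1$. The matrix $(m_{ij})$ is doubly stochastic, and $\operatorname{Tr}G\vee\operatorname{Tr}\bar G\le M$. Hence

$$\|P_t-\bar P_t\|_{\rm HS}^2=\sum_{i,j}m_{ij}(e^{-t\lambda_i}-e^{-t\bar\lambda_j})^2\lesssim n^{-t}\Big((\log n)^2\sqrt n\,\|\Phi_1-\bar\Phi_1\|_\infty+\log n\Big). \tag{25}$$

**Step 2. Estimation.** Among the elements of $\mathcal U$ of mass at most $M$, choose $\widehat s$ from a dense sequence so as to minimize, within $1/n$,

$$\sup_x\Big|\frac1n\sum_{k<n}\mathbf 1\{X_k\le x<X_{k+1}\}-\Phi_{1,s}(\widehat T(x))\Big| .$$

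Here $\Phi_{1,s}$ is the function $\Phi_1$ of the diffusion $s$. Define $\widehat F^t_k$ by (5). Let $T$ be the distribution function of $\mu$, and let $s^*$ be the scale measure of $T(X)$.

Let $\eta$ be the sum of the uniform errors of the empirical distribution functions of $(X_k)_{k<n}$ and $(X_k\vee X_{k+1})_{k<n}$. For an event $A$ depending on two consecutive observations, the martingale decomposition used above, (20) and $\|G\|_{\rm op}\le M$ bound the variance of its frequency by $C_M\mathbb P(A)/n$. Decompose half-lines into dyadic quantile intervals at $\lceil\log_2n\rceil$ levels. At each level, the expected largest deviation is at most $C_Mn^{-1/2}$. Thus

$$\mathbb E\eta\lesssim n^{-1/2}\log n .$$

The crossing indicator equals $\mathbf 1\{X_k\le x\}-\mathbf 1\{X_k\vee X_{k+1}\le x\}$, and each $\Phi_{1,s}$ is 1-Lipschitz. Therefore

$$\|\Phi_{1,\widehat s}-\Phi_{1,s^*}\|_\infty\lesssim\eta+1/n .$$

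By Cauchy–Schwarz, $\int\|F^t_{\widehat s,v}-F^t_{s^*,v}\|_\infty^2\,dv$ is at most the left side of (25) for this pair. Its expectation is thus at most $C_M(\log n)^3n^{-t}$.

Finally, (21) holds with $I=\mathcal X$ and $\eta$ in place of $\eta_I$. Lemma 5.4 then gives

$$\mathbb E\sum_k\int_{B_k}\|F^t_{s^*,v}\circ\widehat T-F^t_{X_k}\|_\infty^2\,dv\lesssim\frac{\mathbb E\eta}t\lesssim(\log n)^2n^{-1/2}.$$

Since $t\le1/2$, Jensen's inequality in (5), followed by (6), completes the proof. ∎

### 5.7. Proof of Theorem 3.4

**Part (i).** If $\Delta_n=o(\log n)$, then $t_n\to0$ and $t_n\log n/\Delta_n\to\infty$. By (9) and dominated convergence, it suffices to show that $\sigma_t^2(x)\to\sigma^2(x)$ at every interior Lebesgue point $x$ of $\sigma^{-2}$. We use the time-change argument of Stone [22].

Let $X$ start from $x$, and put

$$\psi(y)=\int_x^y\exp\Big(-2\int_x^z\frac b{\sigma^2}\Big)dz .$$

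This function is $C^1$, with $\psi'(x)=1$. The probability of leaving a fixed neighborhood of $x$ before time $t$ tends to zero.

Within this neighborhood, $\psi(X)$ is a Brownian motion time-changed by the inverse of $r\mapsto\int\ell_r^y\,m(dy)$. Here $\ell$ is Brownian local time, and $m$ is the image under $\psi$ of $dz/(\sigma^2\psi')$. The distribution function of $m$ has derivative $\sigma^{-2}(x)$ at $0$. So the speed measures of the rescaled processes $t^{-1/2}\psi(X_{t\,\cdot})$ converge vaguely to $\sigma^{-2}(x)\,dy$.

Construct these processes from a single Brownian motion. Each function $y\mapsto\ell^y_r$ is continuous with compact support, so the clocks converge almost surely to $r/\sigma^2(x)$. Their inverses therefore converge too. Hence $t^{-1/2}\psi(X_t)$, and with it $t^{-1/2}(X_t-x)$, converges in law to $\mathcal N(0,\sigma^2(x))$. Now (4) gives $\sigma_t^2(x)\to\sigma^2(x)$.

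**Part (ii).** There is an $a>0$ such that $\Delta_n\ge a\log n$ along a subsequence. Consider

$$dX_t=-\lambda X_t\,dt+\sqrt{2\lambda}\,dW_t,\qquad\lambda\in\{1/a,\ 2/a\}.$$

Both processes have invariant law $\mathcal N(0,1)$. Along the subsequence, consecutive observations have correlation $r_n\le1/n$. The Kullback–Leibler divergence of either sample from an independent Gaussian sample is $-\frac n2\log(1-r_n^2)$, which tends to zero.

The total variation distance between the two samples therefore tends to zero, whereas their squared diffusion coefficients are the distinct constants $2/a$ and $4/a$. No estimator is consistent for both. ∎
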